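# Elementary Proofs of the Sampling Theorems for Super-Resolution with Implicit Neural Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit neural representation (INR) models an image as a neural network evaluated at spatial coordinates. Najaf and Ongie proved two sampling theorems for shallow ReLU INRs with Fourier features, one for width 1 and one for width $s$. Both show that training with a generalized weight decay penalty recovers the image exactly from low-pass Fourier samples. We give short, self-contained proofs of both theorems, without spaces of measures, convex duality, or algebraic geometry. The first follows from monotonicity of the ReLU. The second follows from integration by parts along the diagonal circles of the torus. The proofs also give stronger statements: the frequency cutoff in the first theorem drops from $3K_0$ to the optimal value $K_0$, and the second holds for a larger set of weights.

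## 1 Introduction

Imaging systems such as MRI scanners record finitely many Fourier coefficients of an object defined on a continuum. Recovering detail beyond the measured band requires a model for the object. Implicit neural representations (INRs) supply one: the image is taken to be a neural network in the spatial coordinates, often preceded by a layer of Fourier features [3], and the weights are fit to the data. It is then natural to ask how many samples force this fit to return the true image.

Najaf and Ongie [1] answered this question for single hidden-layer ReLU networks in two settings. If the image is a single unit with features of frequency at most $K_0$, then samples up to frequency $3K_0$ suffice. If it is a positive combination of $s$ generic units built from the four lowest-frequency sinusoids in two dimensions, then samples up to frequency $2s$ suffice. Their proofs lift the training problem to a space of measures and construct dual certificates.

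In this work we prove both theorems directly in parameter space. First, the triangle inequality gives the optimal value of the training problem and shows that the units of a minimizer cannot cancel. For width 1, uniqueness then follows from a pointwise inequality for the ReLU. For width $s$, we restrict to circles on which every unit is a rectified sine wave, and test the reconstruction error against a polynomial built from its negative terms. All steps are proved below, and no lemma of [1] is assumed.

### 1.1 Related Work

The only earlier proofs we know are those of [1] and of its conference version [2], which treats width 1. The table shows what takes the place of each part of the argument in [1].

| Ingredient in [1] | Replacement |
|---|---|
| Lifting to Radon measures and the dual certificate criterion (Lemma 4) | The triangle inequality |
| Nullspace of an annihilating operator, and analytic continuation (Lemmas 5, 6) | Monotonicity of the ReLU |
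| Algebraic theory of trigonometric curves [4], and a classification of irreducible polynomials (Lemmas 7, 8) | One explicit $2\times2$ Wronskian |
| Distributional Laplacian, via the divergence theorem (Lemma 9) | Integration by parts on an interval |
| Separate injectivity and certificate arguments (Lemmas 10, 11) | One sign argument for the error |

We keep two ideas from [1]. One is the use of the equality case of the Cauchy–Schwarz inequality at width 1, which appears here as equality in the triangle inequality. The other is to build a test function by applying a second-order operator to a product of squares $\prod_i\tau_i^2$. The operator in [1] is $\Delta+4\pi^2$, whereas ours differentiates in only one direction.

Several other ingredients have precedents. Rescaling units to turn weight decay into an $\ell^1$ penalty is standard; see [5]. Monotonicity of the activation is used to identify generalized linear models in [6, 7], and positive parts of linear combinations are classical solutions of non-negative moment problems [8]. Non-negative polynomials with prescribed zeros are the usual tool for recovering positive sparse measures; see [9]. For Gaussian inputs, Liu and Yan [10] also eliminate the negative units of a ReLU network with a non-negative polynomial. Finally, identity (7) below is familiar from the theory of planar support functions [11].

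## 2 Problem formulation

We follow the setting of [1]. An image is a continuous real-valued function $f$ on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, and integrals without limits are taken over $\mathbb T^d$. For a finite set $\Omega\subset\mathbb Z^d$, the samples of $f$ are

$$\mathcal F_\Omega f=(\hat f[\mathbf k])_{\mathbf k\in\Omega},\qquad \hat f[\mathbf k]=\int f(\mathbf x)e^{-2\pi \mathrm i\mathbf k^\top\mathbf x}\,d\mathbf x .$$

If $h$ is real-valued, then $\hat h[-\mathbf k]=\overline{\hat h[\mathbf k]}$. Hence, for every trigonometric polynomial $\varphi$ with frequencies in $\Omega\cup(-\Omega)$,

$$\mathcal F_\Omega h=\mathbf 0\quad\Longrightarrow\quad\int h\varphi=0. \tag{1}$$

### 2.1 INR Architecture

Write $[t]_+=\max\{t,0\}$. Given an embedding $\boldsymbol\gamma:\mathbb T^d\to\mathbb R^D$ and parameters $\theta=((a_j,\mathbf w_j))_{j=1}^W$ with $a_j\in\mathbb R$ and $\mathbf w_j\in\mathbb R^D$, the shallow INR of width $W$ is

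$$f_\theta=\sum_{j=1}^W a_j[\mathbf w_j^\top\boldsymbol\gamma]_+ .$$

We consider two embeddings. The *general Fourier features* with a finite frequency set $\Omega_0\subset\mathbb Z^d\setminus\{\mathbf 0\}$ have components

$$1,\qquad \sqrt2\cos(2\pi\mathbf k^\top\mathbf x),\qquad \sqrt2\sin(2\pi\mathbf k^\top\mathbf x)\qquad(\mathbf k\in\Omega_0). \tag{2}$$

The *restricted Fourier features*, for $d=2$, are

$$\boldsymbol\gamma(\mathbf x)=\sqrt2\,[\cos2\pi x_1,\ \sin2\pi x_1,\ \cos2\pi x_2,\ \sin2\pi x_2]^\top. \tag{3}$$

In either case, let $\mathsf T=\{\mathbf w^\top\boldsymbol\gamma:\mathbf w\in\mathbb R^D\}$. A *unit* is a function $a[\tau]_+$ with $a\in\mathbb R$ and $\tau\in\mathsf T$. A unit never changes sign. Therefore a unit with non-negative mean is non-negative, and can be written as $[\sigma]_+$ with $\sigma\in\mathsf T$.

### 2.2 Generalized Weight Decay Regularization

Given data $\mathbf y$ and a weighting function $\eta$, the training problem is

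$$\min_\theta\ R(\theta)=\frac12\sum_{j=1}^W\left(a_j^2+\eta(\mathbf w_j)^2\right)\quad\text{s.t.}\quad\mathcal F_\Omega f_\theta=\mathbf y. \tag{P}$$

If $\theta$ is a global minimizer, then $f_\theta$ is called a *function space minimizer*. We always have $\mathbf 0\in\Omega$, so the two weighting functions in the theorems of [1] have the common form

$$\eta(\mathbf w)=N\big(\mathcal F_\Omega[\mathbf w^\top\boldsymbol\gamma]_+\big),\qquad\text{where } N(\mathbf z)=\|\mathbf z\|_2\ \text{ or }\ N(\mathbf z)=|z[\mathbf 0]|. \tag{4}$$

The second choice gives $\eta(\mathbf w)=\int[\mathbf w^\top\boldsymbol\gamma]_+$.

## 3 Theory

We first describe the minimizers of (P) and then state the sampling theorems. The proofs are in Appendices A and B.

### 3.1 Generalized Weight Decay Prevents Cancellation

Both choices of $N$ in (4) are seminorms, so any network that fits the data costs at least $N(\mathbf y)$. The next lemma records what happens when the target image attains this bound.

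**Lemma 1.** *Let $\eta$ be as in (4), let $f=f_1+\dots+f_s$ be a sum of units, and let $\mathbf y=\mathcal F_\Omega f$. Suppose $\sum_iN(\mathcal F_\Omega f_i)=N(\mathbf y)$ and $W\ge s$. Then $f$ is a function space minimizer of (P), and the units $g_1,\dots,g_W$ of every minimizer satisfy*

$$\sum_{j=1}^WN(\mathcal F_\Omega g_j)=N(\mathbf y). \tag{5}$$

### 3.2 Exact Recovery of Shallow INRs

We begin with images consisting of one unit.

**Theorem 1** (Width 1, general features). *Let $d\ge1$, let $\boldsymbol\gamma$ be given by (2), and let $\eta(\mathbf w)=\|\mathcal F_\Omega[\mathbf w^\top\boldsymbol\gamma]_+\|_2$. Let $f$ be any unit and put $\mathbf y=\mathcal F_\Omega f$. If $\Omega\supseteq\Omega_0\cup\{\mathbf 0\}$ and $W\ge1$, then (P) has exactly one function space minimizer, namely $f$.*

The proof is in Appendix B.1. If the frequencies in $\Omega_0$ satisfy $\|\mathbf k\|_\infty\le K_0$, it suffices to sample $\{\|\mathbf k\|_\infty\le K_0\}$. Thus the result contains [1, Theorem 1], which samples $\{\|\mathbf k\|_\infty\le3K_0\}$ and assumes $d\geq 2$.

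Up to replacing frequencies by their negatives, the sampling condition is also necessary. If neither $\mathbf k$ nor $-\mathbf k$ is sampled for some $\mathbf k\in\Omega_0\cup\{\mathbf 0\}$, then the distinct units $1$ and $1+\cos(2\pi\mathbf k^\top\mathbf x)$ have the same samples.

For images of width $s$, define

$$V_0=\{\mathbf w\in\mathbb R^4:w_1^2+w_2^2=w_3^2+w_4^2\}.$$

**Theorem 2** (Width $s$, restricted features). *Let $d=2$, let $\boldsymbol\gamma$ be given by (3), and let $\eta(\mathbf w)=\int[\mathbf w^\top\boldsymbol\gamma]_+$. Let $f=\sum_{i=1}^sa_i[\mathbf w_i^\top\boldsymbol\gamma]_+$ with $s\geq1$, $a_i>0$ and $\mathbf w_i\notin V_0$, and put $\mathbf y=\mathcal F_\Omega f$. If $\Omega\supseteq\{\mathbf k\in\mathbb Z^2:\|\mathbf k\|_1\le2s\}$ and $W\ge s$, then (P) has exactly one function space minimizer, namely $f$.*

The proof is in Appendix B.2. This result contains [1, Theorem 2], which excludes $V_0$ and also the vectors with $w_1=w_2=0$ or $w_3=w_4=0$. Appendix C, which neither theorem depends on, shows that weights in $V_0$ may be allowed as well.

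## 4 Conclusions

Both sampling theorems of [1] follow from the triangle inequality and a suitable choice of test function. At width 1 the test function is the difference of two pre-activations, which is why no frequencies beyond those of the features are needed. At width $s$ its action is computed one circle at a time, which avoids the geometry of zero sets.

Our argument uses the fact that $\eta$ is a seminorm of the samples of a unit. It does not settle the conjecture of [1] on standard weight decay, where $\eta(\mathbf w)=\|\mathbf w\|_2$. The convex framework of [1] covers that penalty and may still be needed there.

## Appendix A. Proof of Lemma 1

Let $\theta$ be feasible, with units $g_j=a_j[\mathbf w_j^\top\boldsymbol\gamma]_+$. The arithmetic–geometric mean inequality and the triangle inequality give

$$R(\theta)\ \ge\ \sum_j|a_j|\,\eta(\mathbf w_j)\ =\ \sum_jN(\mathcal F_\Omega g_j)\ \ge\ N(\mathbf y).$$

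A non-zero unit $f_i=a[\mathbf w^\top\boldsymbol\gamma]_+$ has non-zero mean, so $a\neq0$ and $\eta(\mathbf w)>0$. With $c=\sqrt{|a|/\eta(\mathbf w)}$, the parameters $(a/c,c\mathbf w)$ realize $f_i$ at cost $|a|\eta(\mathbf w)=N(\mathcal F_\Omega f_i)$. Do this for each non-zero $f_i$ and set all remaining parameters to zero. This realizes $f$ at cost $N(\mathbf y)$.

Hence $f$ is a function space minimizer. Every minimizer therefore has equality throughout the display above, which gives (5). ∎

## Appendix B. Proof of Sampling Theorems

### B.1 Proof of Theorem 1

We first show that a unit is determined by its samples.

**Lemma 2.** *Let $\boldsymbol\gamma$ be given by (2) and let $\Omega\supseteq\Omega_0\cup\{\mathbf 0\}$. Then two units with the same samples are equal.*

*Proof.* The two units have the same mean. After negating both if necessary, we may write them as $[\sigma]_+$ and $[\tau]_+$ with $\sigma,\tau\in\mathsf T$. Put $h=[\sigma]_+-[\tau]_+$. The ReLU is non-decreasing and 1-Lipschitz, so $h^2\le h\,(\sigma-\tau)$ pointwise. By (1),

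$$\int h^2\le\int h\,(\sigma-\tau)=0 .$$

Thus $h=0$. ∎

*Proof of Theorem 1.* Lemma 1 applies with $s=1$, so $f$ is a function space minimizer. Let $g_1,\dots,g_W$ be the units of any minimizer. By (5), the vectors $\mathcal F_\Omega g_j$, whose sum is $\mathbf y$, give equality in the Euclidean triangle inequality. Hence $\mathcal F_\Omega g_j=\lambda_j\mathbf y$ for some $\lambda_j\ge0$ with $\sum_j\lambda_j=1$. (If $\mathbf y=\mathbf 0$, these vectors all vanish and we take $\lambda_j=1/W$.) Lemma 2 gives $g_j=\lambda_jf$, and so $\sum_jg_j=f$. ∎

### B.2 Proof of Theorem 2

Let $\boldsymbol\gamma$ be given by (3). Call $\mathbf w^\top\boldsymbol\gamma$ *balanced* if $\mathbf w\in V_0$, and *unbalanced* otherwise. Multiplication by a non-zero scalar preserves both properties. We use the coordinates

$$(2\pi x_1,2\pi x_2)=(t,\,t+u),\qquad t,u\in\mathbb R/2\pi\mathbb Z,$$

in which $d\mathbf x=dt\,du/4\pi^2$. A prime denotes $\partial/\partial t$. For fixed $u$, every $\sigma\in\mathsf T$ is a linear combination of $\cos t$ and $\sin t$. In particular, $\sigma''=-\sigma$, and $\sigma$ changes sign under $t\mapsto t+\pi$.

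For $\tau,\sigma\in\mathsf T$, define the Wronskian $\omega(\tau,\sigma)=\tau\sigma'-\tau'\sigma$.

**Lemma 3.** *The Wronskian $\omega(\tau,\sigma)$ is a trigonometric polynomial in $u$ alone. If $\tau$ is unbalanced, then $\omega(\tau,\sigma)\equiv0$ if and only if $\sigma$ is a multiple of $\tau$.*

*Proof.* A translation of the torus only shifts $t$ and $u$. So we may assume

$$\tau=A\cos t+B\cos(t+u),\qquad\sigma=a\cos t+b\sin t+c\cos(t+u)+e\sin(t+u),$$

where $A^2\ne B^2$ if $\tau$ is unbalanced. Since $\omega'=\tau\sigma''-\tau''\sigma=0$, we may evaluate at $t=0$, which gives

$$\omega(\tau,\sigma)=(Ab+Be)+(Bb+Ae)\cos u+(Ba-Ac)\sin u. \tag{6}$$

Suppose all three coefficients vanish and $A^2\ne B^2$. The first two give $b=e=0$, and the third shows that $(a,c)$ is a multiple of $(A,B)$. The converse is immediate. ∎

Next we construct the test function. For any smooth $2\pi$-periodic function $\rho$ and any $t_0$,

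$$\int_0^{2\pi}[\sin(t-t_0)]_+\,(\rho''+\rho)\,dt=\Big[\rho'\sin(t-t_0)-\rho\cos(t-t_0)\Big]_{t_0}^{t_0+\pi}=\rho(t_0)+\rho(t_0+\pi). \tag{7}$$

**Lemma 4.** *Let $\sigma,\tau_1,\dots,\tau_n\in\mathsf T$ with $n\ge1$, and put $\rho=\prod_i\tau_i^2$ and $\varphi=\rho''+\rho$. Then $\int[\sigma]_+\varphi$ is zero if $\omega(\tau_i,\sigma)\equiv0$ for some $i$, and is positive otherwise.*

*Proof.* Fix $u$ and write $\sigma=r\sin(t-t_0)$ with $r\ge0$. Since $\rho$ is $\pi$-periodic in $t$, (7) gives

$$\int_0^{2\pi}[\sigma]_+\varphi\,dt=2r\prod_{i=1}^n\tau_i(t_0,u)^2\ \ge\ 0 .$$

Evaluating the Wronskian at $t=t_0$ gives $\omega(\tau_i,\sigma)(u)=r\,\tau_i(t_0,u)$. So the integral above vanishes exactly when one of the Wronskians vanishes at $u$. This happens for all $u$ if one of them is identically zero. Otherwise, by (6), it happens for only finitely many $u$. Integrating over $u$ proves the claim. ∎

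*Proof of Theorem 2.* The units of $f$ are non-negative, so Lemma 1 applies with $N(\mathbf z)=|z[\mathbf 0]|$, and $f$ is a function space minimizer. Let $g_1,\dots,g_W$ be the units of any minimizer. By (5),

$$\sum_j\Big|\int g_j\Big|=\int f=\sum_j\int g_j,$$

so every $g_j$ is non-negative. The error $h=\sum_jg_j-f$ satisfies $\mathcal F_\Omega h=\mathbf 0$, and we must show that $h=0$.

First, we collect proportional terms. The function $h$ is a linear combination of terms $[\sigma]_+$ with $\sigma\in\mathsf T\setminus\{0\}$, and only those coming from $f$ have negative coefficients. Group the terms by the line $\mathbb R\sigma$. The identity

$$[c\sigma]_+=|c|\,[\sigma]_++\min\{c,0\}\,\sigma\qquad(c\in\mathbb R)$$

shows that each group sums to $b[\sigma]_+$ plus a multiple of $\sigma$, where $b<0$ only if the group contains a term of $f$. Omitting the terms with $b=0$, and absorbing $|b|$ into $\sigma$ in the others, we obtain

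$$h=\ell+\sum_{j=1}^m[\sigma_j]_+-\sum_{i=1}^n[\tau_i]_+,\qquad \ell\in\mathsf T,\quad n\le s. \tag{8}$$

Here $\sigma_1,\dots,\sigma_m,\tau_1,\dots,\tau_n\in\mathsf T$ are non-zero, no two of them are proportional, and every $\tau_i$ is unbalanced.

Elements of $\mathsf T$ have mean zero, so each $[\sigma_j]_+$ and $[\tau_i]_+$ has positive mean. Since $\int h=\int\ell=0$, the numbers $m$ and $n$ are either both zero or both positive.

Suppose both are positive, and let $\varphi$ be the test function of Lemma 4 for $\tau_1,\dots,\tau_n$. Its frequencies satisfy $\|\mathbf k\|_1\le2n\le2s$, because $\rho$ is a product of $2n$ elements of $\mathsf T$ and differentiation creates no new frequencies. Thus $\int h\varphi=0$ by (1). On the other hand:

- $\int\ell\varphi=0$, since $\ell\varphi$ changes sign under $t\mapsto t+\pi$;
- $\int[\tau_i]_+\varphi=0$ for every $i$, by Lemma 4;
- $\int[\sigma_j]_+\varphi>0$ for every $j$, by Lemmas 3 and 4.

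By (8) this gives $\int h\varphi>0$, a contradiction.

Therefore $m=n=0$ and $h=\ell\in\mathsf T$. The frequencies of $h$ then lie in $\Omega$, so $\mathcal F_\Omega h=\mathbf 0$ forces $h=0$. ∎

## Appendix C. Removing the Exceptional Set

The proofs of the two theorems are complete. We add a short argument that removes the remaining condition on the inner weights.

**Proposition 1.** *Theorem 2 holds for arbitrary $\mathbf w_1,\dots,\mathbf w_s\in\mathbb R^4$.*

*Proof.* We reach (8) as before, except that the $\tau_i$ may be balanced. Again it suffices to rule out $m,n\ge1$.

Test $h$ against the function of Lemma 4 built from all the $\tau_i$. This shows that for each $j$ there is an $i$ with $\omega(\tau_i,\sigma_j)\equiv0$. By Lemma 3 and the antisymmetry of $\omega$, both $\sigma_j$ and this $\tau_i$ are balanced.

Now test $h$ against the function built from the balanced $\tau_i$ only. Each unbalanced $\tau_i$ makes a negative contribution, and all other terms contribute zero. Hence every $\tau_i$ is balanced.

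Put $(2\pi x_1,2\pi x_2)=(\xi-\zeta,\xi+\zeta)$, so that $(\xi,\zeta)\in[0,2\pi)^2$ covers the torus twice. By the sum-to-product formula, a balanced element of $\mathsf T$ is a multiple of $\sin(\xi-\alpha)\sin(\zeta-\beta)$ for some $\alpha,\beta$. Using $[\sigma]_+=(\sigma+|\sigma|)/2$, we rewrite (8) as

$$h=\tilde\ell+\sum_{k=1}^{m+n}c_k\,|\sin(\xi-\alpha_k)|\,|\sin(\zeta-\beta_k)|,\qquad\tilde\ell\in\mathsf T .$$

Here $m$ of the $c_k$ are positive, $n$ are negative, and the pairs $(\alpha_k,\beta_k)$ are distinct modulo $\pi$. Define

$$\rho=\prod_{k:\,c_k<0}\big(\sin^2(\xi-\alpha_k)+\sin^2(\zeta-\beta_k)\big),\qquad\varphi=(\partial_\xi^2+1)(\partial_\zeta^2+1)\rho .$$

As a function of $\mathbf x$, each factor of $\rho$ has frequencies $\mathbf 0$ and $(\pm1,\pm1)$, so (1) applies to $\varphi$. The product $\tilde\ell\varphi$ changes sign under $\xi\mapsto\xi+\pi$, so it integrates to zero. Since $|\sin t|=[\sin t]_++[\sin(t-\pi)]_+$ and $\rho$ is $\pi$-periodic in both variables, applying (7) in each variable gives

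$$0=\int_0^{2\pi}\!\!\int_0^{2\pi}h\varphi\,d\xi\,d\zeta=16\sum_kc_k\,\rho(\alpha_k,\beta_k).$$

But $\rho(\alpha_k,\beta_k)$ is zero when $c_k<0$ and positive when $c_k>0$, so the right side is positive. This is a contradiction. ∎
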